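\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\NL}{N_{\mathrm{L}}}
\newcommand{\gr}{\operatorname{gr}}

\title{The Minimal Width of a Conformal Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal fields in $D$ dimensions can be built from homogeneous neural networks on the embedding space, whose input passes through a conformal layer of $N$ neurons $\Theta_a\cdot X$. We study how large $N$ must be. After Wick rotation and restriction to the null cone, a Gaussian layer of width $D+1$ followed by one hidden layer reproduces exactly all separated-point correlators of any parity-invariant scalar conformal field of positive dimension. The network has a normalized input, complex output weights, and a finite but random number of hidden neurons. If the identity dominates the self-OPE of the field, as in a unitary CFT with a unique vacuum, then width $D$ is impossible at any depth, even with a signed parameter density. The least width that realizes every $n$-point function of such a scalar, with no OPE assumed, is $\lceil n+\frac12-\sqrt{2n+1/4}\,\rceil$ for $n\le D+2$ and $D+1$ for $n\ge 2D+2$. Upper and lower bounds are given in between. In particular, a layer of two neurons suffices for every four-point function, and a layer of one does not.
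\end{abstract}

\tableofcontents\newpage

\section{Introduction}

Conformal field theories (CFTs) govern critical phenomena and the endpoints of renormalization group flows. Much is known about the constraints on their correlators, and far less about how to generate those correlators from simple ingredients.

Halverson, Naskar and Tian \cite{HNT} proposed to generate them with neural networks. The conformal group of $\bR^D$ is the Lorentz group of the embedding space $\bR^{D+1,1}$ \cite{Dirac}. A Lorentz-invariant ensemble of networks $\Phi(X)$, homogeneous of degree $-\Delta$, therefore has conformal correlators on the null cone whenever they are finite. One may work in Lorentzian signature from the start, or Wick rotate a rotationally invariant ensemble on $\bR^{D+2}$. The symmetry is carried by the first layer of the network, the \emph{conformal layer}, whose neurons are functions of
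\begin{equation}
\Theta_1\cdot X,\ \dots,\ \Theta_N\cdot X .
\end{equation}
Any homogeneous network, of any depth, may be attached behind it.

The reach of this construction has been unclear. The single-neuron examples solved in \cite{HNT} either have $\Delta<0$ or have a four-point function with an unexplained singularity at $z=\bar z$. Their unitary examples are generalized free fields, obtained as $N\to\infty$, and they ask how to choose a network whose correlators are reflection positive. Is an interacting unitary CFT within reach? Is infinite width needed, and can depth substitute for it?

We answer these questions for a parity-invariant scalar with $\Delta>0$, in every $D\ge1$. Define
\begin{equation}\label{eq:ledermann}
\NL(n)=\min\Big\{N\ge 1:\ \binom{n-N+1}{2}\le n\Big\}=\Big\lceil n+\tfrac12-\sqrt{2n+\tfrac14}\,\Big\rceil ,\qquad n\ge2 .
\end{equation}
Our results are:
\begin{itemize}
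\item \textbf{Width $D+1$ is enough.} One architecture, with a Gaussian conformal layer of width $D+1$, realizes exactly any sequence of conformal correlators at separated points. To match all correlators through $n$ points, width $\min\{\NL(n),D+1\}$ and $n$ hidden neurons suffice (Theorem~\ref{thm:build}).
\item \textbf{Width $D$ is not.} If the identity dominates the self-OPE of the field, then no network with $N\le D$ has its correlators, or even converges to them (Theorem~\ref{thm:cluster}). The minimal width of every such field is thus exactly $D+1$. This includes generalized free fields, the free boson in $D\ge3$, and every real parity-even scalar primary, other than the identity, of a unitary parity-invariant CFT with a unique vacuum and a convergent OPE.
\item \textbf{Narrow layers obey differential equations.} Below an explicit width, the $n$-point functions of all networks satisfy a common linear differential equation that conformal and crossing symmetry do not imply (Theorem~\ref{thm:pde}). Hence the least width that realizes all conformal $n$-point functions is
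\begin{equation}\label{eq:Nstar}
N_*(n,D)=\begin{cases}\NL(n), & 2\le n\le D+2,\\ D+1, & n\ge 2D+2.\end{cases}
\end{equation}
Between these ranges our upper and lower bounds do not always meet; see Table~\ref{tab:width}.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{c|cccccccc}
$n$ & 3 & 4 & 5 & 6 & 7 & 8 & 9 & $\ge10$\\
\hline
$D=1$ & 1 & 2 & 2 & 2 & 2 & 2 & 2 & 2\\
$D=2$ & 1 & 2 & 2 or 3 & 3 & 3 & 3 & 3 & 3\\
$D=3$ & 1 & 2 & 3 & 3 & 3 or 4 & 4 & 4 & 4\\
$D=4$ & 1 & 2 & 3 & 3 & 4 & 4 or 5 & 4 or 5 & 5
\end{tabular}
\caption{The width $N_*(n,D)$ for any $\Delta>0$, from Theorems~\ref{thm:build} and~\ref{thm:pde}.}
\label{tab:width}
\end{table}

The construction of \cite{HNT} has since been extended to defects \cite{Defects} and to spinning fields \cite{Spin}, and its non-unitary examples have been studied algebraically \cite{Algebra}. The authors of \cite{Spin} obtain the Maxwell CFT at infinite width, and suggest as future work the engineering of prescribed four-point functions. Theorem~\ref{thm:build} does this for scalars, at all orders. The closest general existence result is \cite{Universality}, which represents any probability measure on tempered distributions as a network by means of a Borel isomorphism. It does not involve the embedding space or control the architecture. The finite-width obstructions of \cite{FiniteWidth,Harvey} concern networks that are random fields on physical spacetime. Ours apply at any depth and use no positivity of the parameter density.

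We also borrow from two other subjects. The number $\NL(n)$ is Ledermann's bound in factor analysis \cite{Ledermann,DSS}. Minimal width is a familiar question in approximation theory \cite{HaninSellke}, where it is also classical that a restricted set of ridge directions can be detected by a differential operator \cite{LinPinkus}.

\emph{What Counts as a Realization?} We follow the Wick rotation route of \cite{HNT} and compare correlators at separated points. Our network divides its input by $|X|$, so its correlators reach the null cone but its individual samples do not. Its parameters have a genuine probability law, while its output weights are complex. For a match to all orders, the number of hidden neurons is finite in each sample but has no uniform bound. The lower bounds allow all of these features, as well as signed densities. Finally, the target correlators are an input: we prove that a given CFT has a network description, not that a particular CFT exists.

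Section~\ref{sec:setup} fixes the definitions. Section~\ref{sec:build} gives the construction and Section~\ref{sec:lower} the lower bounds, together with an explanation of the singularity at $z=\bar z$. Section~\ref{sec:discussion} lists what remains open. The two longer arguments are in the Appendices.

\section{Essentials of Conformal Layers}\label{sec:setup}

\subsection{Conformal Correlators}

Let $d=D+2$, and let $V=\bC^d$ be the common complexification of $\bR^{D+2}$ and of $\bR^{D+1,1}$ with its mostly-plus metric. We write
\begin{equation}
s_{ij}=-X_i\cdot X_j,\qquad |X|=\sqrt{X^2},\qquad \hat X=X/|X| .
\end{equation}
On the Poincar\'e section, $X=(1,x,x^2)$ in light-cone coordinates and $s_{ij}=\frac12x_{ij}^2$. Define
\begin{equation}
\cR_n=\big\{X\in(\bR^{D+1,1})^n:\ X_i^0>0,\ X_i^2\ge0,\ s_{ij}>0\ \text{for } i\ne j\big\},
\end{equation}
and let $\cN_n\subset\cR_n$ be the subset where all $X_i^2=0$. It consists of $n$ future null vectors lying over distinct points.

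A \emph{conformal $n$-point function of dimension $\Delta$} is a continuous function on $\cN_n$ that is symmetric under permutations, homogeneous of degree $-\Delta$ in each argument, and invariant under all Lorentz transformations that preserve the direction of time. The definition includes crossing symmetry and parity. By Witt's theorem such a function depends only on the $s_{ij}$, and for $n=2$ it is a multiple of $s_{12}^{-\Delta}$.

\subsection{Width and Expectations}

A homogeneous network has \emph{width $N$} if, for each value of its parameters,
\begin{equation}\label{eq:width}
\Phi(X)=F(\Theta_1\cdot X,\dots,\Theta_N\cdot X,\,X^2)
\end{equation}
for real vectors $\Theta_a$ and some function $F$. The function $F$ may depend on any number of parameters in any way, so it accounts for all later layers. The deep networks of \cite{HNT} are the case in which $F$ does not depend on $X^2$.

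Correlators are obtained in one of two ways.
\begin{enumerate}
\item \textbf{Wick route.} Integrate $\Phi(X_1)\cdots\Phi(X_n)$ over parameters at Euclidean unit vectors. On some open set of configurations the integral should converge absolutely after smearing and define an analytic function. Continue this function along the complex quadrics $\hat X_i^2=1$ to spacelike configurations in $\cR_n$ near $\cN_n$, and restore the factor $\prod_i|X_i|^{-\Delta}$. The result should extend continuously to $\cN_n$, where it defines $G^{(n)}$.
\item \textbf{Direct route.} Integrate over parameters with the $X_i$ already null. A cutoff or an analytic regulator may be placed on the parameter integral, and removed in the sense of distributions on $\cN_n$.
\end{enumerate}

The lower bounds need only one feature of these prescriptions. The complexified Lorentz algebra $\fg=\Lambda^2V$ acts by
\begin{equation}
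L_{u\wedge u'}=(u\cdot X)(u'\cdot\partial_X)-(u'\cdot X)(u\cdot\partial_X).
\end{equation}
Let $\cU$ be the enveloping algebra of $\fg^{\oplus n}$, with generators $L^{(i)}$ acting on $X_i$. Then for $A\in\cU$,
\begin{equation}\label{eq:linear}
A\,\Phi(X_1)\cdots\Phi(X_n)=0\ \text{ for all parameters}\quad\Longrightarrow\quad A\,G^{(n)}=0\ \text{ on }\cN_n ,
\end{equation}
with derivatives taken in the sense of distributions. Indeed, a linear differential equation survives integration over parameters, analytic continuation and distributional limits. It also survives the approach to the cone, because the generators are tangent to the level sets of $X_i^2$ and their coefficients are smooth at $X_i^2=0$. Our lower bounds hold for every prescription that satisfies \eqref{eq:linear}.

\section{Arbitrary Correlators from a Gaussian Layer}\label{sec:build}

Fix $\Delta>0$, and let $\Theta$ be an $N\times d$ matrix of independent standard Gaussians. Our architecture on $\bR^{D+2}\setminus0$ is
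\begin{equation}\label{eq:arch}
\Phi_E(X)=|X|^{-\Delta}\sum_{a=1}^M w_a\,\sigma\big(v_a\cdot\Theta\hat X\big),\qquad
\sigma(z)=\int_0^1 t^{\Delta-1}e^{tz}\,dt ,
\end{equation}
where $v_a\in\bR^N$, $w_a\in\bC$, and $(M,w,v)$ is independent of $\Theta$. It is homogeneous, has width $N$, and its law is rotationally invariant. For $\Delta=1$ we have $\sigma(z)=(e^z-1)/z$, a smoothed form of the neuron $1/(\Theta\cdot X)$ of \cite{HNT}.

\begin{theorem}\label{thm:build}
Let $\Delta>0$ and $2\le n\le\infty$. For each finite $m$ with $2\le m\le n$, let $G^{(m)}$ be a conformal $m$-point function of dimension $\Delta$. Suppose that
\[
N\ge\min\{\NL(n),D+1\},\qquad \NL(\infty):=\infty .
\]
For every $\varepsilon>0$ there is a probability law for $(M,w,v)$, with $M$ finite, $M\le n$, $|v_a|\le1$ and $\sum_a|w_a|\le\varepsilon$ almost surely, such that the Wick route applied to \eqref{eq:arch} gives a vanishing one-point function and gives exactly $G^{(m)}$ for each such $m$.
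\end{theorem}

The proof occupies the next three subsections. We compute the correlators of individual neurons, combine neurons into blocks that contribute at only one order, and then mix the blocks.

\subsection{Correlators of Neurons}

Call $k=(k_1,\dots,k_m)\in(\bR^N)^m$ \emph{admissible} if $k_i\cdot k_j>0$ for all $i\neq j$. For $m\ge3$ and admissible $k$, define on $\cR_m$
\begin{equation}\label{eq:Ik}
I_k(X)=\int_{(0,\infty)^m}\prod_i\lambda_i^{\Delta-1}d\lambda_i\ \exp\Big(-\sum_{i<j}\lambda_i\lambda_j\,(k_i\cdot k_j)\,s_{ij}\Big).
\end{equation}
This is Symanzik's star integral \cite{Symanzik} with rescaled arguments. To see that it converges, put $z_{ij}=\log\lambda_i\lambda_j$ and suppose that $(k_i\cdot k_j)s_{ij}\ge c>0$. Relative to $\prod_i d\log\lambda_i$, the integrand is at most
\[
\prod_{i<j}\exp\Big(\frac{\Delta}{m-1}z_{ij}-c\,e^{z_{ij}}\Big).
\]
This decays exponentially in $|z|$, and the linear map $\log\lambda\mapsto z$ is injective for $m\ge3$. The bound is uniform on compact subsets of $\cR_m$.

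The width enters the construction only through the following lemma, which is proved in Appendix~\ref{app:dense}.

\begin{lemma}\label{lem:dense}
Let $\Delta>0$, $m\ge3$ and $N\ge\min\{\NL(m),D+1\}$. On any compact subset of $\cN_m$, every conformal $m$-point function of dimension $\Delta$ is a uniform limit of finite linear combinations of the $I_k$.
\end{lemma}

Rescaling $k_i$ multiplies $I_k$ by a constant, so in this section we take $|k_i|=1$. For a unit vector $k$ and $0<b\le1$, consider the neuron
\begin{equation}
f_{b,k}(X)=b^\Delta|X|^{-\Delta}\sigma(b\,k\cdot\Theta\hat X)=|X|^{-\Delta}\int_0^b t^{\Delta-1}e^{t\,k\cdot\Theta\hat X}dt .
\end{equation}
The Gaussian average of a product of these integrals is entire in the $\hat X_i$, so the Wick rotation is a substitution. For spacelike $X\in\cR_m$, setting $\rho_i=|X_i|$ and $t_i=\rho_i\lambda_i$ gives
\begin{equation}\label{eq:neurons}
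\Big\langle\prod_{i=1}^m f_{b_i,k_i}(X_i)\Big\rangle_{\!\Theta}
=\int\prod_i\Big[\lambda_i^{\Delta-1}e^{\rho_i^2\lambda_i^2/2}\,\mathbf 1_{\rho_i\lambda_i\le b_i}\,d\lambda_i\Big]\,
e^{-\sum_{i<j}\lambda_i\lambda_j(k_i\cdot k_j)s_{ij}} .
\end{equation}

\medskip\noindent\textbf{Three or more points.}
Draw the $b_i$ independently, with $-\log b_i$ uniform on $[T,2T]$, and let $I_k^T$ be the resulting average of \eqref{eq:neurons}. Each indicator is replaced by $\chi_T(\rho_i\lambda_i)$, where $\chi_T(t)=\operatorname{Prob}(b\ge t)$. This function equals $1$ near $t=0$, vanishes for $t\ge e^{-T}$, and is $1/T$-Lipschitz in $\log t$. Hence, for all $\rho\ge0$,
\[
\big|e^{\rho^2\lambda^2/2}\chi_T(\rho\lambda)-\chi_T(\rho)\big|\le e^{-2T}+\min\{1,|\log\lambda|/T\}.
\]
By dominated convergence, $I_k^T$ extends continuously to $\cR_m$, and
\begin{equation}\label{eq:switch}
I_k^T=I_k\ \text{ on }\cN_m,\qquad
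I_k^T-\Big(\prod_i\chi_T(\rho_i)\Big)I_k\ \xrightarrow[T\to\infty]{}\ 0
\end{equation}
uniformly on compact subsets of $\cR_m$. Thus the integrals are switched on as the cone is approached, with a profile that does not depend on $k$.

\medskip\noindent\textbf{Two points.}
For $m=2$ the integral \eqref{eq:Ik} diverges logarithmically, and we cancel the divergence by taking a difference. With $z=\lambda_1\lambda_2$, equation \eqref{eq:neurons} gives
\begin{equation}\label{eq:two}
\big\langle (f_{b,k}-f_{b/e,k})(X_1)\,f_{b,k}(X_2)\big\rangle_\Theta=\int_0^\infty z^{\Delta-1}e^{-zs_{12}}\,\eta(z\rho_1\rho_2)\,dz,
\end{equation}
where
\[
\eta(y)=\int_{b/e}^b e^{t^2/2+y^2/(2t^2)}\,\mathbf 1_{y\le bt}\,\frac{dt}{t}.
\]
The function $\eta$ is bounded and continuous on $[0,\infty)$, and $\eta(0)\ge1$. So \eqref{eq:two} extends continuously to $\cR_2$ and equals $\eta(0)\Gamma(\Delta)\,s_{12}^{-\Delta}$ on the cone.

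\subsection{Blocks of a Single Order}

Draw phases $\zeta_1,\dots,\zeta_m$, independently of everything else, with density $1+\operatorname{Re}(\zeta_1\cdots\zeta_m)$ relative to the uniform probability measure on the torus. A nonconstant monomial in the $\zeta_a$ has mean zero unless it is $\zeta_1\cdots\zeta_m$, which has mean $\frac12$. Therefore the \emph{block}
\begin{equation}\label{eq:block}
\Psi(X)=\gamma\sum_{a=1}^m\zeta_a\,f_{b_a,k_a}(X),\qquad \gamma\in\bC,
\end{equation}
has vanishing correlators at every positive order except $m$. Its $m$-point function is
\begin{equation}\label{eq:blockcorr}
\frac{\gamma^m}{2}\sum_{\pi\in S_m}\Big\langle\prod_i f_{b_{\pi(i)},k_{\pi(i)}}(X_i)\Big\rangle .
\end{equation}
For $m\ge3$ and random $b_a$ as above, this is $\frac12\gamma^m\sum_\pi I^T_{\pi k}$. A block has the form \eqref{eq:arch}, with $M=m$, $v_a=b_ak_a$ and $w_a=\gamma\zeta_ab_a^\Delta$.

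\subsection{From Approximation to Exact Correlators}

\begin{proof}[Proof of Theorem~\ref{thm:build}]
Fix a finite $m$ with $3\le m\le n$. Since $\NL$ is nondecreasing, Lemma~\ref{lem:dense} applies. Choose permutation-invariant compact sets $\cB_1\subset\cB_2\subset\cdots$ whose interiors in $\cR_m$ cover $\cR_m$. By the lemma and symmetrization, there are finite linear combinations $G_l$ of the functions $\sum_\pi I_{\pi k}$ with
\[
|G_l-G^{(m)}|<2^{-l-2}\quad\text{on }\cB_{l+1}\cap\cN_m .
\]
Put $G_0=0$ and write
\[
H_l=G_l-G_{l-1}=\sum_\alpha c_{l\alpha}\sum_\pi I_{\pi k^{l\alpha}},\qquad
H_l^T=\sum_\alpha c_{l\alpha}\sum_\pi I^T_{\pi k^{l\alpha}} .
\]
For $l\ge2$ we have $|H_l|<2^{-l}$ on $\cB_l\cap\cN_m$. By compactness, once $T$ is large the same bound holds at all points of $\cB_l$ where every $\rho_i\le e^{-T}$. At the other points $\prod_i\chi_T(\rho_i)=0$. So \eqref{eq:switch} gives
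\begin{equation}\label{eq:small}
|H_l^{T}|\le 2^{1-l}\quad\text{on }\cB_l,\qquad\text{for all sufficiently large }T .
\end{equation}
For any choice of such values $T=T_l$, the series $\sum_lH_l^{T_l}$ converges uniformly on compact subsets of $\cR_m$. Its sum is continuous, and on $\cN_m$ it telescopes to $G^{(m)}$.

Now list one block for each triple $(m,l,\alpha)$. Add two blocks of order two, with $k_1=k_2$ and with $(b_1,b_2)$ equal to $(b,b)$ and $(b/e,b)$. Assign positive probabilities $p$, summing to one, to this countable list. The network is a block chosen at random from the list.

For the block $(m,l,\alpha)$ choose $\gamma$ with $p\gamma^m/2=c_{l\alpha}$. This choice does not involve $T_l$, and each $(m,l)$ has finitely many $\alpha$. We may therefore take $T_l$ so large that \eqref{eq:small} holds when $l\ge2$, and also
\[
\sum_a|w_a|\le m|\gamma|e^{-\Delta T_l}\le\varepsilon .
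\]
Give the two blocks of order two opposite values of $p\gamma^2$, chosen so that \eqref{eq:two} yields $G^{(2)}$. Since $\eta(0)\ge1$, these values stay bounded as $b\to0$. A small $b$ then ensures $\sum_a|w_a|\le\varepsilon$ for them too.

For complex $\hat X$, every sample now obeys
\[
\Big|\sum_aw_a\,\sigma(v_a\cdot\Theta\hat X)\Big|\le\frac{\varepsilon}{\Delta}\,e^{\|\Theta\|\,\|\hat X\|},
\]
where $\|\cdot\|$ denotes the operator and Hermitian norms. All correlators therefore converge absolutely, are entire in the $\hat X_i$ after the powers of $|X_i|$ are removed, and may be summed block by block. By \eqref{eq:blockcorr} the one-point function vanishes, the two-point function is the required multiple of \eqref{eq:two}, and the $m$-point function is $\sum_lH_l^{T_l}$.
\end{proof}

\subsection{Free Theories at Finite $N$}\label{sec:free}

Generalized free fields need less width than general ones. For $m\le N$, use blocks of $2m$ neurons arranged in $m$ pairs, with the $k$ of the $a$-th pair equal to the $a$-th basis vector of $\bR^N$. Different pairs involve independent rows of $\Theta$, so their averages factorize. Taking the difference \eqref{eq:two} within each pair requires $2^m$ blocks, and the sum over $\pi$ in \eqref{eq:blockcorr} then gives a nonzero multiple of the sum over Wick pairings. Mixing these blocks as before, we find that width $N$ reproduces the generalized free field exactly through $2N+1$ points. By comparison, the sum of $N$ independent neurons in \cite{HNT} already has an error of order $1/N$ at four points.

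\section{Obstructions at Small Width}\label{sec:lower}

A narrow layer leaves part of the Lorentz group unbroken in every sample. Given \eqref{eq:width} with $N<d$, let $U\subset V$ be the complexification of a $(d-N)$-dimensional subspace orthogonal to all $\Theta_a$. The transformations generated by $\Lambda^2U$ preserve $\Theta_a\cdot X$ and $X^2$, so
\begin{equation}
L_{u\wedge u'}\Phi=0,\qquad u,u'\in U .
\end{equation}
Let $J_U\subset\cU$ be the left ideal generated by these $L^{(i)}_{u\wedge u'}$, for $1\le i\le n$. The subspace $U$ changes from sample to sample. We call $A\in\cU$ a \emph{null operator for width $N$} if $A\in J_U$ for every subspace $U\subset V$ of dimension $d-N$. By \eqref{eq:linear}, a null operator annihilates the $n$-point function of every network of width $N$. It also annihilates every locally uniform limit of such functions.

\subsection{Theories with an Identity Operator}

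We say that the identity dominates the self-OPE through $2n$ points if, on the Poincar\'e section and with $G^{(0)}=1$,
\begin{equation}\label{eq:cluster}
\lim_{x\to y}|x-y|^{2\Delta}\,G^{(m+2)}(x,y,x_1,\dots,x_m)=G^{(m)}(x_1,\dots,x_m),\qquad m=0,2,\dots,2n-2 .
\end{equation}
The limit is to be locally uniform in the $x_i$, which are distinct and different from $y$. This is a form of cluster decomposition. It holds for a unit-normalized real scalar primary in a unitary CFT with a unique vacuum and a convergent OPE, since every other operator in the OPE has positive dimension.

\begin{theorem}\label{thm:cluster}
Let $\Delta>0$ and $1\le N\le D$. Set $n=N+1$ if $2N\le D$, and $n=\binom d2$ otherwise. If conformal functions $G^{(2)},G^{(4)},\dots,G^{(2n)}$ of dimension $\Delta$ satisfy \eqref{eq:cluster}, then $G^{(2n)}$ is not the correlator of a network of width $N$, nor a locally uniform limit of such correlators.
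\end{theorem}

\begin{proof}
Identify $\fg^*$ with the two-forms on $V$, and a tensor $c\in\fg^{\otimes n}$ with a multilinear function of $n$ two-forms $\omega_i$. Suppose that $c$ vanishes whenever all $\omega_i$ restrict to zero on $U$. Then $c$ is a sum of products that each have a factor in $\Lambda^2U$. Generators at different points commute, so, in a basis $L_a$ of $\fg$,
\[
A_c=\sum c^{a_1\dots a_n}L^{(1)}_{a_1}\cdots L^{(n)}_{a_n}\in J_U .
\]

There is a nonzero $c$ that works for every $U$. Since $\dim U\ge2$, the two-forms vanishing on $U$ form a proper subspace of $\fg^*$. For $n=\dim\fg=\binom d2$ we can therefore take the determinant. If $2N\le D$, take instead one component of $\omega_1\wedge\dots\wedge\omega_{N+1}$, which is a nonzero tensor because $2N+2\le d$. A two-form vanishing on $U$ lies in the exterior ideal generated by the $N$ one-forms that cut out $U$, so a product of $N+1$ of them is zero.

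It remains to show that no nonzero $A_c$, acting on the $x_i$, can annihilate $G^{(2n)}(x_1,y_1,\dots,x_n,y_n)$. Suppose one does. The correlator is continuous and $A_c$ does not differentiate the $y_i$, so the equation holds for any fixed distinct $y_i$. On the Poincar\'e section, $L_a$ is $\xi_a(x)\cdot\partial_x$ plus a smooth multiplication operator, where $\xi_a$ is a conformal Killing vector. Write $A_c=\sum_aL^{(1)}_aB^a$ and put $x_1=y_1+\epsilon e$, with $e\in\bR^D\setminus0$. As $\epsilon\to0$,
\[
\epsilon L_a^{(1)}\to\xi_a(y_1)\cdot\partial_e,\qquad
\epsilon^{2\Delta}G^{(2n)}\to|e|^{-2\Delta}\,G^{(2n-2)} .
\]
The coefficients of the operator converge smoothly, and the functions converge locally uniformly by \eqref{eq:cluster}. The equation therefore passes to the limit. Since $\Delta\ne0$, it becomes
\[
\sum_a\big(\xi_a(y_1)\cdot e\big)\,B^aG^{(2n-2)}=0
\]
wherever the remaining points avoid $y_1$. This equation has the same form, with one pair fewer.

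After $n$ steps we obtain $c(\omega_1,\dots,\omega_n)=0$, where $\omega_i$ is the functional $L_a\mapsto\xi_a(y_i)\cdot e_i$. Let the $y_i$ range over disjoint balls. The Killing vector of a nonzero element of $\fg$ cannot vanish on a ball, so each $\omega_i$ ranges over a spanning set of $\fg^*$. Hence $c=0$, a contradiction.
\end{proof}

Together with Theorem~\ref{thm:build} at $n=\infty$, this shows that a scalar conformal field with $\Delta>0$ obeying \eqref{eq:cluster} at all orders has minimal width exactly $D+1$. For $2N\le D$ the obstruction appears at $2N+2$ points, and Section~\ref{sec:free} shows that this order cannot be lowered.

\subsection{Differential Equations for $n$-Point Functions}

We next ask when width $N$ first fails to produce \emph{some} conformal correlator. This can happen below $2N+2$ points: in $D\ge3$, width two is already constrained at five points.

\begin{theorem}\label{thm:pde}
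Let $r=\min\{n,D+2\}$, let $1\le N<r$, and put $q=r-N$. Suppose that
\begin{equation}\label{eq:count}
q(n-r)+\binom{q+1}{2}>n .
\end{equation}
Then there is a null operator $A$ for width $N$, depending only on $n$, $N$ and $D$, such that for every real $\Delta$ some smooth conformal $n$-point function $G$ of dimension $\Delta$ has $AG\neq0$. This $G$ is not a locally uniform limit of correlators of networks of width $N$.
\end{theorem}

The proof is in Appendix~\ref{app:pde}. Its idea is that a rapidly varying correlator assigns an angular momentum $X_i\wedge p_i$ to each point, and these sum to zero. At width $N$ all of them must vanish on a common subspace $U$. Inequality \eqref{eq:count} guarantees that generic angular momenta admit no such subspace.

For $n\le D+2$, inequality \eqref{eq:count} says exactly that $N<\NL(n)$. For $n\ge2D+2$ and $N\le D$ we have $q\ge2$, and its left side is at least $2(n-D-2)+3>n$. Combined with Theorem~\ref{thm:build}, this proves \eqref{eq:Nstar}.

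\subsection{Width One and the Singularity at $z=\bar z$}

Take $N=1$, $n=4$ and $D\ge2$. The null operators in the proof of Theorem~\ref{thm:cluster} are the components of $L^{(1)}\wedge L^{(2)}$, where $L^{(i)}=X_i\wedge\partial_{X_i}$. Write $\partial_{ij}=\partial/\partial s_{ij}$. The chain rule gives
\[
L^{(1)}\wedge L^{(2)}\,G=X_1\wedge X_3\wedge X_2\wedge X_4\;(\partial_{13}\partial_{24}-\partial_{14}\partial_{23})\,G .
\]
The four vectors are independent when $z\ne\bar z$. There, every conformal four-point function of width one satisfies
\begin{equation}\label{eq:tetrad}
\partial_{12}\partial_{34}\,G=\partial_{13}\partial_{24}\,G=\partial_{14}\partial_{23}\,G .
\end{equation}
These are the tetrad relations of one-factor analysis \cite{DSS}, with covariances replaced by derivatives. They are known for conformal box integrals and contact Witten diagrams, where they express Yangian invariance \cite{Loebbert,Rigatos,LMM}. Here they hold whatever network follows the first neuron.

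The correlator is a homogeneous function of $a=s_{12}s_{34}$, $b=s_{13}s_{24}$ and $c=s_{14}s_{23}$, on which $\partial_{12}\partial_{34}$ acts as $\partial_a\,a\,\partial_a$. A characteristic covector of \eqref{eq:tetrad}, taken together with homogeneity, satisfies
\[
a\xi_a^2=b\xi_b^2=c\xi_c^2,\qquad a\xi_a+b\xi_b+c\xi_c=0 .
\]
A nonzero solution exists exactly when $\sqrt a\pm\sqrt b\pm\sqrt c=0$ for some choice of signs, that is, when
\[
Q:=a^2+b^2+c^2-2ab-2ac-2bc=b^2(z-\bar z)^2
\]
vanishes. The theory $\mathcal{IBP}$ of \cite{HNT} has $G\propto Q^{-1/2}$. It solves \eqref{eq:tetrad}, since
\[
\partial_a\,a\,\partial_a\,Q^{-1/2}=(a+b+c)\,Q^{-3/2}+12abc\,Q^{-5/2}
\]
is symmetric in $a,b,c$. Its singularity thus lies on the characteristic locus of a system shared by all networks of width one. By elliptic regularity, no such four-point function can be singular at any other separated configuration.

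\section{Discussion and Outlook}\label{sec:discussion}

For parity-invariant scalars of positive dimension, the width of the conformal layer decides what the construction of \cite{HNT} can express. With the freedoms listed in the Introduction, width $D+1$ expresses every sequence of conformal correlators. Width $D$ expresses no sequence in which the identity dominates the self-OPE, however the later layers and the density are chosen.

Theorem~\ref{thm:build} also bears on the proposal in \cite{HNT} to sample Euclidean correlators and then continue them. Since $\varepsilon$ is arbitrary, the Euclidean $m$-point function on the unit sphere can be made $O(\varepsilon^m)$ while the conformal correlators stay fixed. Euclidean data of fixed absolute precision therefore cannot determine the conformal theory without further information about the network.

Several questions remain open:
\begin{itemize}
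\item \textbf{Intermediate orders.} For $D+3\le n\le2D+1$ we have not shown that failure of \eqref{eq:count} is enough to realize every $n$-point function. In $D\le4$ this leaves the four undecided entries of Table~\ref{tab:width}.
\item \textbf{Real weights.} The phases in \eqref{eq:block} let us treat each order separately. We do not know whether real weights with a positive law achieve the same widths.
\item \textbf{Explicit laws.} Lemma~\ref{lem:dense} is proved by duality and gives no rate. It would be useful to have an explicit law for the Ising four-point function, which by Theorem~\ref{thm:build} needs only two conformal neurons and four hidden ones.
\end{itemize}

\appendix

\section{Completeness of the Star Integrals}\label{app:dense}

We prove Lemma~\ref{lem:dense}. Let $\mu$ be a finite complex measure on a compact subset of $\cN_m$, with $\int I_k\,d\mu=0$ for all admissible $k$. By the Hahn--Banach theorem it suffices to show that $\int G\,d\mu=0$ for each conformal $m$-point function $G$.

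Let $\nu$ be the image of $\mu\otimes\prod_i\lambda_i^{\Delta-1}d\lambda_i$ under $(X,\lambda)\mapsto(\lambda_i\lambda_js_{ij})_{i<j}$. Its Laplace transform
\[
\hat\nu(K)=\int e^{-\sum_{i<j}K_{ij}s_{ij}}\,d\nu(s)
\]
converges absolutely and is analytic wherever all $K_{ij}>0$. By hypothesis,
\begin{equation}\label{eq:vanish}
\hat\nu\big((k_i\cdot k_j)_{i<j}\big)=0\qquad\text{for all admissible }k .
\end{equation}
It is enough to prove that $\nu=0$. Indeed, let $I_*>0$ be the integral \eqref{eq:Ik} with all $k_i\cdot k_j=1$. The ratio $G/I_*$ is a function of the $s_{ij}$ that is unchanged by rescaling the $X_i$ and is bounded on the support of $\mu$. Hence
\[
\int G\,d\mu=\int (G/I_*)\,e^{-\sum s_{ij}}\,d\nu .
\]
We may assume that $N=\NL(m)$ or $N=D+1$. Since $\NL(3)=1$, in the second case we may also assume $m\ge4$.

\subsection*{Width $\NL(m)$}

Theorem 2 of \cite{DSS} states that the matrices $\Sigma+\Lambda\Lambda^T$, with $\Sigma$ positive diagonal and $\Lambda\in\bR^{m\times N}$, form a set of codimension $\max\{\binom{m-N}{2}-N,0\}$ in the symmetric $m\times m$ matrices. By \eqref{eq:ledermann} this codimension is zero. So the polynomial map $k\mapsto(k_i\cdot k_j)_{i<j}$ is a submersion on a dense open set, which meets the open set of admissible $k$. Then $\hat\nu$ vanishes on an open set, and $\nu=0$.

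\subsection*{Width $D+1$}

Use a Lorentz transformation to put $X_1=(0,0,2)$ and $X_j=\ell_j(1,\sqrt2\,y_j,2y_j^2)$ for $j\ge2$, with $y_2=0$. Then
\[
s_{1j}=\ell_j,\qquad s_{ij}=\ell_i\ell_j|y_i-y_j|^2\quad(i,j\ge2).
\]
The $s_{ij}$ determine $\ell$, and they determine $y=(y_3,\dots,y_m)$ up to $O(D)$. We may thus regard $\nu$ as an $O(D)$-invariant measure in $(\ell,y)$. Rescaling the $X_i$ sends $\ell_j\to\lambda_1\lambda_j\ell_j$ and $y\to y/\lambda_1$. It follows that
\[
\nu=\prod_{j\ge2}\ell_j^{\Delta-1}d\ell_j\otimes\tau ,
\]
where $\tau$ is the image of $\mu'\otimes t^{(m-2)\Delta-1}dt$ under $(y,t)\mapsto ty$, for a finite $O(D)$-invariant measure $\mu'$ on a compact set of configurations of distinct points. In particular $\tau$ is locally finite and has polynomial growth. It is carried by a cone $\mathcal K$ on which $y_2,\dots,y_m$ are distinct and all ratios of their mutual distances are at most some constant $C$. We show in three steps that $\tau=0$.

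\paragraph{Removing the scales.}
Let $\kappa_2,\dots,\kappa_m\in\bR^D$ be admissible and let $b_j>0$. Apply \eqref{eq:vanish} to $k_1=(1/\epsilon,0)$ and $k_j=(\epsilon b_j,\kappa_j)$, and let $\epsilon\to0$. By continuity $\hat\nu$ vanishes at $K_{1j}=b_j$, $K_{ij}=\kappa_i\cdot\kappa_j$. This reads
\[
\int\prod_{j\ge2}\ell_j^{\Delta-1}e^{-b_j\ell_j}d\ell_j\ h(\ell_2\kappa_2,\dots,\ell_m\kappa_m)=0,\qquad
h(\kappa)=\int e^{-\sum_{2\le i<j}(\kappa_i\cdot\kappa_j)|y_i-y_j|^2}d\tau .
\]
The function $h$ is continuous on admissible tuples. Uniqueness of the Laplace transform in $b$ gives $h(\kappa)=0$ for all admissible $\kappa$.

\paragraph{Folding across a hyperplane.}
With $\bar\kappa=\sum_{j\ge2}\kappa_j$ and $y_2=0$, we have
\begin{equation}\label{eq:square}
\sum_{2\le i<j}(\kappa_i\cdot\kappa_j)|y_i-y_j|^2=\sum_{j\ge3}(\bar\kappa\cdot\kappa_j)|y_j|^2-\sum_{i,j\ge3}(\kappa_i\cdot\kappa_j)(y_i\cdot y_j).
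\end{equation}
Fix $\beta_3,\dots,\beta_m\in(0,\infty)^D$, and define $u_a=\sum_j\beta_{ja}y_j\in\bR^D$ for $1\le a\le D$. Let $B$ be a lower triangular $D\times D$ matrix with small positive entries on and below the diagonal. With $e_1,\dots,e_D$ the standard basis, take
\[
\kappa_j=B\beta_j\quad(j\ge3),\qquad \kappa_2=\frac{e_1}{B_{11}}-\sum_{j\ge3}\kappa_j .
\]
Then $\bar\kappa\cdot\kappa_j=\beta_{j1}$ and $\kappa_2\cdot\kappa_j=\beta_{j1}-O(\|B\|^2)$ for $j\ge3$, so $\kappa$ is admissible. By \eqref{eq:square},
\[
\int\exp\Big(\sum_{a,b}H_{ab}\,u_a\cdot u_b\Big)\,d\tau_\beta=0\quad\text{at }H=B^TB,\qquad
d\tau_\beta:=e^{-\sum_j\beta_{j1}|y_j|^2}d\tau .
\]
The integral is analytic in the symmetric matrix $H$ on a ball around $0$. By the Cholesky decomposition, the matrices $B^TB$ fill an open subset of this ball. So the integral vanishes on the ball, and every polynomial in the $u_a\cdot u_b$ integrates to zero against $\tau_\beta$.

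The measure $\tau_\beta$ is $O(D)$-invariant, and the inner products generate all $O(D)$-invariant polynomials in the $u_a$. Hence every polynomial in the components of the $u_a$ integrates to zero. By Gaussian decay the same holds for $\exp(2R\,u_1\cdot e_1+\sum_{a\ge2}u_a\cdot e_a)$, for any real $R$. We obtain
\[
\int\exp\sum_{j\ge3}\Big[-\beta_{j1}\big(|y_j|^2-2Ry_{j1}\big)+\sum_{a\ge2}\beta_{ja}\,y_{ja}\Big]\,d\tau=0
\]
for all positive $\beta$. This is the Laplace transform of the image of $\tau$ under the map $\varphi_R$ that acts on each point by
\[
y_j\mapsto\big(|y_j|^2-2Ry_{j1},\ y_{j2},\dots,y_{jD}\big).
\]
So that image is zero, for every $R$.

\paragraph{Unfolding.}
Two configurations have the same image under $\varphi_R$ exactly when they differ by reflecting some of $y_3,\dots,y_m$ in the hyperplane where the first coordinate equals $R$. Let $E\subset\mathcal K$ be a Borel set on which all $|y_j|\le r_0$, and reflect a nonempty subset of the points of a configuration in $E$. A reflected point lies at distance at least $2R-r_0$ from $y_2=0$. Among $y_2,y_3,y_4$ there are two that are both reflected or both unreflected, and these lie within $2r_0$ of each other. If $2R-r_0>2Cr_0$, the new configuration is therefore outside $\mathcal K$. For such $R$,
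\[
\tau(E)=\tau\big(\varphi_R^{-1}(\varphi_R(E))\big)=0 .
\]
Thus $\tau=0$, and Lemma~\ref{lem:dense} follows. \qed

\section{Existence of the Null Operators}\label{app:pde}

We prove Theorem~\ref{thm:pde}. Let $\mathrm{Gr}$ be the Grassmannian of $(d-N)$-dimensional subspaces of $V$, and set
\[
Z=\big\{(\omega_1,\dots,\omega_n)\in(\fg^*)^n:\ \text{there is } U\in\mathrm{Gr}\text{ with }\omega_i|_U=0\text{ for all }i\big\}.
\]
This set is Zariski closed, because $\mathrm{Gr}$ is projective. Filter $\cU$ by degree. Then $\gr\cU=S$ is the polynomial ring on $(\fg^*)^n$, and each $A\in\cU$ has a principal symbol in $S$.

\subsection*{Eliminating the subspace}

\begin{lemma}\label{lem:elim}
If $\omega\notin Z$, there is a null operator whose principal symbol is nonzero at $\omega$.
\end{lemma}

\begin{proof}
We use two standard facts. First, the direct image of a coherent sheaf under a projective morphism of varieties is coherent \cite[Thm.~III.8.8]{Hartshorne}. Second, for a finitely generated $\cU$-module, the support of the associated graded $S$-module is the same for all good filtrations \cite[App.~D]{HTT}. Here a good filtration is a compatible, exhaustive, nonnegative filtration whose associated graded module is finitely generated.

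Let $\mathcal O$ be the structure sheaf of $\mathrm{Gr}$, and let $\mathcal H\subset\fg^{\oplus n}\otimes\mathcal O$ be the subbundle with fiber $(\Lambda^2U)^{\oplus n}$. Consider the sheaf of $\cU$-modules
\[
\cM=(\cU\otimes\mathcal O)/\,\cU\mathcal H ,
\]
whose fiber at $U$ is $\cU/J_U$. Filter it by the images $\cM_k$ of $\cU_k\otimes\mathcal O$. Then $\gr\cM$ is a quotient of $(S\otimes\mathcal O)/S\mathcal H$. It is therefore a coherent sheaf on $\mathrm{Gr}\times(\fg^*)^n$, supported on the pairs $(U,\omega)$ with all $\omega_i|_U=0$. By the first fact, $H^0(\gr\cM)$ is a finitely generated $S$-module supported in $Z$.

Let $\mathsf M=\cU\cdot1\subset H^0(\cM)$, filtered by $\mathsf M\cap H^0(\cM_k)$. Taking global sections is left exact, so $\gr\mathsf M$ embeds in $H^0(\gr\cM)$. This filtration is thus good, and its graded module is supported in $Z$. By the second fact, the same support is obtained from the filtration $\cU_k\cdot1$. The graded module of the latter is $S/\gr J$, where $J$ is the annihilator of the section $1$. So the principal symbols of elements of $J$ have no common zero outside $Z$. Evaluating in each fiber shows that $J\subset J_U$ for all $U$, so the elements of $J$ are null operators.
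\end{proof}

\subsection*{Counting angular momenta}

For a symmetric $n\times n$ matrix $\delta$ with zero diagonal and zero row sums, let
\begin{equation}\label{eq:psi}
\psi_\delta=\sum_{i<j}\delta_{ij}\log s_{ij},\qquad
p_i=\frac{\partial\psi_\delta}{\partial X_i}=\sum_{j\ne i}\frac{\delta_{ij}X_j}{X_i\cdot X_j},\qquad
\omega_i=X_i\wedge p_i .
\end{equation}
The $\psi_\delta$ are the logarithmic cross-ratios. We regard $\omega_i$ as a two-form using the metric, so that $\omega_i(u,u')=L^{(i)}_{u\wedge u'}\psi_\delta$.

\begin{lemma}\label{lem:generic}
If \eqref{eq:count} holds, there are $X\in\cN_n$ and a real $\delta$ for which $\omega\notin Z$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:count} forces $n\ge4$ and $q\ge2$. If it holds for some $n>2d-2$, then it holds for $n=2d-2$ with the same $N$. An example with $2d-2$ points extends to more points by padding $\delta$ with zeros. So assume $n\le2d-2$.

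Let $\cY$ be the set of $(X,p)\in V^{2n}$ such that $\sum_iX_i\wedge p_i=0$ and the map
\[
V\to(\bC^2)^{\oplus n},\qquad u\mapsto(u\cdot X_i,\,u\cdot p_i)_i ,
\]
has rank $r$. The $X_i$ need not be null here. The first condition says that the image $\Pi$ of this map is isotropic for the sum of the symplectic forms of the factors $\bC^2$. So $\cY$ is a fiber bundle over the isotropic Grassmannian $\mathrm{IG}(r,2n)$, which is a manifold of dimension $r(2n-r)-\binom r2$. Let $\cY_Z\subset\cY$ be the subset where $(X_i\wedge p_i)_i\in Z$.

\emph{The set $\cY_Z$ has empty interior.} At a point of $\cY_Z$, the image of $U$ in $\Pi$ has dimension at least $r-N=q$. Its projection to each $\bC^2$ is isotropic, and so lies in a line. Thus $\dim(\Pi\cap\Lambda)\ge q$ for a Lagrangian $\Lambda$ that is a sum of one line from each factor. These $\Lambda$ form an $n$-dimensional family. For fixed $\Lambda$, such a $\Pi$ is obtained by choosing a $q$-plane $W\subset\Lambda$ and then an isotropic $(r-q)$-plane in $W^\perp/W$. The codimension of these $\Pi$ is at least
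\[
\dim\mathrm{IG}(r,2n)-q(n-q)-\dim\mathrm{IG}(r-q,2n-2q)=q(n-r)+\binom{q+1}{2}.
\]
By \eqref{eq:count} this exceeds $n$, which proves the claim.

\emph{Returning to null vectors.} Suppose the lemma is false. Choose $X\in\cN_n$ and a real $\delta$ such that
\begin{enumerate}
\item[(i)] the $X_i$ span a space of dimension $r$,
\item[(ii)] the tensors $X_i\otimes X_i$ are linearly independent,
\item[(iii)] $p_i^2\ne0$ for each $i$.
\end{enumerate}
All three conditions hold generically. For (ii), the squares of null vectors span the traceless symmetric tensors, whose dimension is $\binom{d+1}{2}-1\ge2d-2$. For (iii), $p_i^2$ is a positive multiple of $|\partial\psi_\delta/\partial x_i|^2$, and each point enters some cross-ratio because $n\ge4$. This choice gives a point $o\in\cY$.

Let $\mathcal T\subset\cY$ be cut out by the $2n$ equations $X_i^2=X_i\cdot p_i=0$. We claim that $\mathcal T\subset\cY_Z$ near $o$. Near $o$ the $X_i$ still span $r$ dimensions, so $\sum_iX_i\wedge p_i=0$ implies $p_i=\sum_jK_{ij}X_j$ with $K$ symmetric. For $n\le d$ this is Cartan's lemma. For $n>d$, change basis in $\bC^n$, dually for $X$ and $p$, so that the $d\times n$ matrix $X$ is $(1\ \ 0)$. Then $p=(P_1\ \ P_2)$ with $P_1$ symmetric, and these blocks can be completed to a symmetric $K$. On $\mathcal T$, the matrix $\delta_{ij}=K_{ij}\,X_i\cdot X_j$ has zero diagonal and zero row sums, and $X_i\wedge p_i$ is given by \eqref{eq:psi}. By assumption, the equations defining $Z$ hold for all real $X\in\cN_n$ and real $\delta$. By analytic continuation they hold for nearby complex null $X$ and all complex $\delta$. This proves the claim.

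Finally, $GL(V)$ and the shears $X_i\to X_i+t_ip_i$ preserve both $\cY$ and $\cY_Z$. At $o$, condition (ii) says that $GL(V)$ can change the $n$ numbers $X_i^2$ arbitrarily to first order. The shears fix these numbers to first order and change $X_i\cdot p_i$ by $t_ip_i^2$, which is arbitrary by (iii). By the implicit function theorem, every point of $\cY$ near $o$ can be moved to a point of $\mathcal T$ near $o$ by these transformations. So $\cY_Z$ contains a neighborhood of $o$, a contradiction.
\end{proof}

\subsection*{A correlator that violates the equation}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
Take $X$ and $\delta$ from Lemma~\ref{lem:generic}. By Lemma~\ref{lem:elim} there is a null operator $A$, of some degree $k$, whose principal symbol $\mathsf a$ satisfies $\mathsf a(\omega)\ne0$. This condition persists when $X$ is moved slightly. The logarithmic cross-ratios are analytic. After such a move we may therefore assume that each permutation of the points either preserves all of them throughout a neighborhood of $X$, or changes at least one of them at $X$.

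Let $G_0=\prod_{i<j}s_{ij}^{-\Delta/(n-1)}$. For real $t$, the function $e^{t\psi_\delta}G_0$ is Lorentz invariant and has the required homogeneity. At $X$,
\[
e^{-t\psi_\delta}A\big(e^{t\psi_\delta}G_0\big)=t^k\,\mathsf a(\omega)\,G_0+O(t^{k-1}),
\]
which is nonzero for large $t$. Fix such a $t$. Multiply $e^{t\psi_\delta}G_0$ by a smooth function of the logarithmic cross-ratios that has small support and equals $1$ near their values at $X$. Then sum over permutations. The result $G$ is a smooth conformal $n$-point function. Near $X$, each permutation of the first kind contributes $e^{t\psi_\delta}G_0$, and the others contribute zero. Hence $AG\ne0$ at $X$.
\end{proof}

\end{document}
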